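\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\nH}[1]{\|#1\|_{\mathcal{H}_m}}
\newcommand{\nP}[1]{\|#1\|_{\Pi}}
\newcommand{\nl}[1]{\|#1\|_{\ell_1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title{Exact Convergence Rate of Sparse Multiple Kernel Learning\\ and Adaptation to Unknown Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the convergence rate of multiple kernel learning (MKL) in the sparse model of Suzuki, Tomioka and Sugiyama (2011), with $n$ samples, $M$ kernels of spectral decay coefficient $s$, and $d$ active components. For the same estimator and under the same assumptions, we prove the rate
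$d^{\frac{2-s}{2+s}}n^{-\frac{2}{2+s}}+d\log(eM/d)/n$.
We show that this rate, with $d$ capped at an explicit level, is minimax optimal for every $d\le M$. When $d$ is a power of $n$ with exponent in $(0,1/2)$ and $\log M$ grows subpolynomially, it improves the earlier bounds for this model by a power of $n$. We then give a second convex estimator whose tuning needs only the noise level. It adapts to the norm, spectral decay and smoothness of each component separately, with no upper limit on the smoothness, and it also improves the known rates for a near-sparse truth. None of the results needs a sup-norm interpolation inequality or a condition on the eigenfunctions.
\end{abstract}

\section{Introduction}

A kernel method can only be as good as its kernel. \emph{Multiple kernel learning} (MKL) lets the data choose a combination of $M$ candidate kernels by convex optimization \citep{Lan04}. It amounts to fitting a sum of functions from $M$ reproducing kernel Hilbert spaces (RKHSs) and penalizing the sum of their norms \citep{Bach04}. This method is called block-$\ell_1$ MKL. If the sum of the squared norms is penalized as well, it is called elastic-net MKL.

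Suppose that $d$ components of the truth are non-zero and that the $l$-th eigenvalue of each kernel is $O(l^{-1/s})$. For a smooth truth whose component norms have a bounded sum, \citet{KY08} obtained the rate $d^{\frac{1-s}{1+s}}n^{-\frac1{1+s}}+d\log(M)/n$. \citet{STS11a} improved it to
\begin{equation}\label{eq:old}
\min\Big\{d\,n^{-\frac{2}{2+s}},\ d^{\frac{1-s}{1+s}}n^{-\frac1{1+s}}\Big\}+\frac{d\log M}{n}.
\end{equation}

Most other work adds the empirical $L_2$ norms of the components to the penalty \citep{MGB09,KY10,RWY12,TZ19}. The sharpest bounds we know that use smoothness relative to the kernels are those of \citet{STS11b} and \citet{SS13}. They treat a known smoothness exponent $q\in[0,1]$ and assume an interpolation inequality for the sup-norm. The model behind \eqref{eq:old} has $q=1$, and over that model their bounds replace $d\,n^{-2/(2+s)}$ by $(d/n)^{2/(2+s)}$. Their elastic-net rate is minimax over an $\ell_2$-mixed-norm ball. The model behind \eqref{eq:old} lies in an $\ell_1$-mixed-norm ball, so its optimal rate was left open. Adaptation to smoothness has been obtained by \citet{Suz12} for a Bayesian estimator in fixed design, and by \citet{YZ20} for additive models expanded in a known basis.

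This paper contains three results.
\begin{itemize}
\item Block-$\ell_1$ and elastic-net MKL, with no change to the penalty and under the assumptions of \citet{STS11a}, converge at the rate
\begin{equation}\label{eq:new}
d^{\frac{2-s}{2+s}}\,n^{-\frac{2}{2+s}}+\frac{d\log(eM/d)}{n}.
\end{equation}
If $d^2\log(eM/d)>n$, then $d$ may be replaced by the largest smaller integer for which this inequality fails (Theorems~\ref{th:oracle} and~\ref{th:rate}).
\item No estimator has a better rate, whatever the value of $d$ (Theorem~\ref{th:lower}).
\item A convex estimator built from the Gram matrices attains the sum of the optimal rates of the individual components, up to a selection term and a small remainder. It does so for all $q\ge0$, without knowing the smoothness, the spectra or the input distribution (Theorem~\ref{th:adapt} and Corollary~\ref{cor:sparse}). For a near-sparse truth its exponent exceeds all those in Theorem~2 of \citet{STS11a} (Corollary~\ref{cor:near}).
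\end{itemize}

\section{Preliminaries}

This section defines the estimator and lists the assumptions.

\subsection{Formulation}

We observe $n\ge3$ independent copies $(x_i,y_i)$ of a pair $(X,Y)\in\mathcal X\times\R$, where $X$ has distribution $\Pi$. Let $\cH_m$ be the RKHS of a kernel $k_m$, and let $\cH=\cH_1\oplus\dots\oplus\cH_M$. An element $f=(f_m)_m$ of $\cH$ also denotes the function $\sum_mf_m$. We write $\nP{\cdot}$ for the $L_2(\Pi)$ norm, $\|\cdot\|_n$ for its empirical version, and $\nl f=\sum_m\nH{f_m}$. The elastic-net MKL estimator $\hat f$ is any measurable minimizer over $\cH$ of
\begin{equation}\label{eq:enet}
\cL_n(f)=\frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)^2+\lambda_1\sum_{m=1}^M\nH{f_m}+\lambda_2\sum_{m=1}^M\nH{f_m}^2 .
\end{equation}
Block-$\ell_1$ MKL is the case $\lambda_2=0$.

\subsection{Notations and Assumptions}

Define the operator $T_m$ on $\cH_m$ by $\langle f,T_mg\rangle_{\cH_m}=\E[f(X)g(X)]$, and let $\mu_{1,m}\ge\mu_{2,m}\ge\cdots$ be its eigenvalues. The \emph{effective dimension} at level $\nu>0$ is $\cN_m(\nu)=\sum_l\mu_{l,m}/(\mu_{l,m}+\nu)$. For the truth $f^*$ we put
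\[
a_m=\nH{f_m^*},\qquad I_0=\{m: a_m>0\}.
\]
For $I\subseteq\{1,\dots,M\}$, let $\Gamma(I)$ be the smallest number in $[1,\infty]$ such that
\begin{equation}\label{eq:Gamma}
\sum_{m\in I}\nP{h_m}^2\le\Gamma(I)\,\nP h^2\qquad\text{for all }h\in\cH .
\end{equation}
The assumptions are numbered as in \citet{STS11a}.

\begin{Assumption}[Basic Assumptions]\
\begin{itemize}
\item[\rm(A1)] $\E[Y|X]=f^*(X)$ for some $f^*\in\cH$, and $\epsilon=Y-f^*(X)$ satisfies $|\epsilon|\le L$.
\item[\rm(A2)] Each $\cH_m$ is separable, and $k_m$ is measurable with $\sup_xk_m(x,x)\le1$.
\item[\rm(A3)] $f_m^*=T_m^{1/2}g_m^*$ for some $g_m^*\in\cH_m$. We take $g_m^*=0$ for $m\notin I_0$.
\end{itemize}
\end{Assumption}

\begin{Assumption}[Boundedness, Spectrum and Incoherence]\
\begin{itemize}
\item[\rm(A4)] {\rm(a)} $\sum_m(a_m+a_m^2)\le R$, and {\rm(b)} $\nH{g_m^*}\le C_1a_m$ for all $m$.
\item[\rm(A5)] $\mu_{l,m}\le C_2l^{-1/s}$ for all $l,m$, where $0<s<1$.
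\item[\rm(A6)] $\Gamma(I_0)\le C_3$.
\end{itemize}
\end{Assumption}

\citet{STS11a} state (A6) as a lower bound on a product $\kappa(I_0)(1-\rho^2(I_0))$ of correlation measures, and the first lemma of their appendix shows that their form implies ours. By (A2), we have $\|f\|_\infty\le\nl f$, $\tr T_m\le1$ and $\cN_m(\nu)\le1/\nu$. By (A5),
\begin{equation}\label{eq:N}
\cN_m(\nu)\le (C_2/\nu)^s\int_0^\infty\frac{\mathrm du}{1+u^{1/s}} .
\end{equation}
Our bounds contain a free parameter $\bar d\in[1,M]$, which should be read as a guess of the sparsity. We write
\[
\Lambda=\log(eM/\bar d),\qquad B=L+R .
\]
The choice $\bar d=1$ is always allowed. The constants $C$ and $c$ may change from line to line.

\section{Convergence Rate of Elastic-net MKL}

We first bound the error of $\hat f$ and then show that the bound is optimal. All proofs are in the appendices.

\subsection{Upper Bound}

\begin{Theorem}\label{th:oracle}
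There are universal constants $F,C\ge1$ with the following property. Assume {\rm(A1--A3)} and {\rm(A4a)}. Let $t>0$ and
\[
\lambda_1\ge FB\max\Big\{\sqrt{\Lambda/n},\ (\bar d+t)/n\Big\},\qquad 0\le\lambda_2\le\lambda_1 ,
\]
and put $\nu_m=\lambda_1/a_m+\lambda_2$ for $m\in I_0$. Then, with probability at least $1-e^{-t}$,
\begin{align*}
\nP{\hat f-f^*}^2\le C\min_{I\subseteq I_0}\bigg\{&\Gamma(I)\sum_{m\in I}\Big(\nu_m^2\nH{g_m^*}^2+\frac{B^2\cN_m(\nu_m)}{n}\Big)\\
&+\lambda_1\sum_{m\notin I}(a_m+a_m^2)+\frac{B^2(\bar d+t)}{n}\bigg\}.
\end{align*}
\end{Theorem}

The $m$-th term of the first sum is the usual bias--variance bound for kernel ridge regression with parameter $\nu_m$. Thus the single parameter $\lambda_1$ acts as a different ridge parameter on each component, and smaller components are smoothed more. The proof of \eqref{eq:old} does not use this effect.

Suppose $\log(eM)\le n$. For $1\le d\le M$, let $d_*$ be the largest integer $j\in[1,d]$ with $j^2\log(eM/j)\le n$, and define
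\begin{equation}\label{eq:psi}
\psi=\frac{d_*}{n}\bigg\{\Big(\frac{n}{d_*^2}\Big)^{\frac{s}{2+s}}+\log\frac{eM}{d_*}\bigg\}.
\end{equation}
This is \eqref{eq:new} evaluated at $d_*$. Since \eqref{eq:new} increases with $d$, it is an upper bound for $\psi$.

\begin{Theorem}\label{th:rate}
Assume {\rm(A1--A6)}, $|I_0|\le d$ and $\log(eM)\le n$. Let $t>0$, $\lambda_1=2FB\max\{\sqrt{\psi/d_*},\,t/n\}$ and $0\le\lambda_2\le\lambda_1$. Then
\[
\nP{\hat f-f^*}^2\le C\Big(\psi+\frac tn\Big)
\]
with probability at least $1-e^{-t}$, where $C$ depends only on $s,L,R,C_1,C_2,C_3$. For $t\le\sqrt n$ the value of $\lambda_1$ does not depend on $t$, and with this value $\E\nP{\hat f-f^*}^2\le C\psi$.
\end{Theorem}

Table~\ref{tab} compares Theorem~\ref{th:rate} with the earlier bounds. If $d=n^u$ with $0<u<1/2$, and $\log M=n^{o(1)}$ as assumed by \citet{STS11a}, each of them is larger than \eqref{eq:new} by a power of $n$. In addition, the confidence term $dt/n$ in Theorem~1 of that paper becomes $t/n$.

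\begin{table}[ht]
\centering
\caption{Leading terms of the bounds over the class (A1--A6), for $d\le\sqrt n$.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
Reference & Leading term & Ratio to Theorem~\ref{th:rate}\\ \hline
\citet{KY08} & $d^{(1-s)/(1+s)}n^{-1/(1+s)}$ & $(n/d^2)^{s/((1+s)(2+s))}$\\
\citet{STS11a} & $d\,n^{-2/(2+s)}$ & $d^{2s/(2+s)}$\\
\citet{SS13} & $d^{2/(2+s)}n^{-2/(2+s)}$ & $d^{s/(2+s)}$\\
Theorem~\ref{th:rate} & $d^{(2-s)/(2+s)}n^{-2/(2+s)}$ & $1$\\ \hline
\end{tabular}
\end{table}

The third row concerns a different penalty and needs the extra assumption $\|f_m\|_\infty\le C\nP{f_m}^{1-s}\nH{f_m}^s$. That bound depends on $\sum_m\nH{g_m^*}^2$, and the table shows its worst case over the class. When all active components have the same norm, its leading term agrees with ours. \citet{SS13} also allow $R$ to grow and use a restricted form of (A6). Our comparisons refer to (A6) and a fixed $R$.

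\subsection{Minimax Lower Bound}

We state the lower bound for a general smoothness exponent and unequal radii, so that it also applies in Section~\ref{sec:adapt}.

\begin{Theorem}\label{th:lower}
Fix $\Pi$ and kernels that satisfy {\rm(A2)}, $\Gamma(\{1,\dots,M\})\le C_3$ and $\mu_{l,m}\ge c_2l^{-1/s}$ for all $l,m$, where $c_2>0$. Let $q\ge0$, $\theta=s/(1+q+s)$ and $1\le d\le M$. Let $G_1,\dots,G_d>0$ satisfy $\sum_iG_i\le1$ and $nG_i^2\ge\log(eM/d)$. Let $\mathcal P$ be the set of distributions with marginal $\Pi$ that satisfy {\rm(A1)} and {\rm(A4a)} and have $I_0=\{m_1,\dots,m_d\}$ with
\[
f^*_{m_i}=T_{m_i}^{q/2}g^*_{m_i},\qquad \|g^*_{m_i}\|_{\cH_{m_i}}\le\min\big\{G_i,\ 2c_2^{-q/2}a_{m_i}\big\}.
\]
Then every estimator $\tilde f$ satisfies
\[
\sup_{\mathcal P}\E\nP{\tilde f-f^*}^2\ge\frac cn\bigg\{\sum_{i=1}^d(nG_i^2)^\theta+d\log\frac{eM}{d}\bigg\},
\]
where $c>0$ depends only on $s,q,L,R,c_2,C_3$.
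\end{Theorem}

Suppose that the kernels also satisfy (A5) and that $C_1\ge2c_2^{-1/2}$. Some lower bound on $C_1$ is needed, because (A4b) forces $f^*=0$ when $C_1<C_2^{-1/2}$. Apply Theorem~\ref{th:lower} with $q=1$, with $d_*$ in place of $d$, and with $G_i=1/d_*$. Together with Theorem~\ref{th:rate}, this gives
\[
\inf_{\tilde f}\ \sup_{\text{(A1--A6)},\ |I_0|\le d}\E\nP{\tilde f-f^*}^2\asymp\psi
\qquad\text{whenever }1\le d\le M\text{ and }\log(eM)\le n,
\]
and block-$\ell_1$ MKL attains this rate. For an example of such kernels, take $\Pi$ uniform on $[0,1]^M$ and
$k_m(x,x')=2c_2\sum_{l\ge1}l^{-1/s}\cos(\pi lx^{(m)})\cos(\pi lx'^{(m)})$ with $c_2$ small. These spaces are mutually orthogonal in $L_2(\Pi)$.

\section{Adaptation to Unknown Smoothness}\label{sec:adapt}

Theorem~\ref{th:rate} relies on the ratio condition (A4b), covers one degree of smoothness, and uses $s$ and $R$ for tuning. A different penalty removes these restrictions.

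Let $\hat T_m=\frac1n\sum_ik_m(x_i,\cdot)\otimes k_m(x_i,\cdot)$, with eigenvalues $\hat\mu_{1,m}\ge\hat\mu_{2,m}\ge\cdots$, padded with zeros. Put $n_{-1}=0$ and $n_j=2^j\lceil\Lambda\rceil$ for $j\ge0$. Let $Q_{m,j}$ be the orthogonal projection in $\cH_m$ onto the eigenvectors of $\hat T_m$ that have index in $(n_{j-1},n_j]$ and a positive eigenvalue. The \emph{spectral-block MKL} estimator $\check f$ is any measurable minimizer of
\begin{equation}\label{eq:block}
\frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)^2+\sum_{m=1}^M\sum_{j\ge0}w_j\|Q_{m,j}f_m\|_n+\lambda_0\nl f^2 ,
\end{equation}
where
\[
w_j=8L\sqrt{n_j/n},\qquad\lambda_0=F_0\,\frac{\log(eM)\log^3n}{n},
\]
and $F_0$ is the universal constant of Lemma~\ref{lem:norms}. A minimizer has $f_m$ in the span of the functions $k_m(x_i,\cdot)$. Once the Gram matrices are diagonalized, \eqref{eq:block} is therefore a second-order cone program in $O(nM)$ variables.

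The dyadic blocks and their weights follow the multi-resolution group Lasso of \citet{YZ20}, where the basis is given. Here the relevant basis depends on the unknown $\Pi$, and nothing is assumed about its elements or about gaps between eigenvalues. For a single kernel, it is known that regression on empirical eigenvectors benefits from every degree of smoothness \citep{DFH17,BM18}.

Let $E_m(\nu)$ be the spectral projection of $T_m$ for the interval $[0,\nu]$.

\begin{Theorem}\label{th:adapt}
Assume only {\rm(A1)} and {\rm(A2)}. There is a universal constant $C$ such that, for every $I\subseteq\{1,\dots,M\}$,
\begin{align*}
\E\nP{\check f-f^*}^2\le C\bigg\{&\sum_{m\in I}\inf_{\nu>0}\Big(\nu\nH{E_m(\nu)f_m^*}^2+\Gamma(I)L^2\,\frac{\cN_m(\nu)+\Lambda}{n}\Big)\\
&+L\sqrt{\frac\Lambda n}\sum_{m\notin I}a_m+\frac{L^2\bar d}{n}+\lambda_0\nl{f^*}^2\bigg\}.
\end{align*}
\end{Theorem}

\subsection{Sparse Situation}

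\begin{Corollary}\label{cor:sparse}
Assume {\rm(A1)}, {\rm(A2)}, {\rm(A6)} and $|I_0|\le d$. For $m\in I_0$, suppose that $\cN_m(\nu)\le C_2'\nu^{-s_m}$ for all $\nu>0$ and that $f_m^*=T_m^{q_m/2}g_m^*$, where $0<s_m<1$ and $q_m\ge0$. Put $\theta_m=s_m/(1+q_m+s_m)$. Then
\[
\E\nP{\check f-f^*}^2\le C\bigg\{\frac1n\sum_{m\in I_0}\big(n\nH{g_m^*}^2\big)^{\theta_m}+\frac{d\Lambda+\bar d}{n}+\lambda_0\nl{f^*}^2\bigg\},
\]
where $C$ depends only on $L,C_2',C_3$.
\end{Corollary}

Suppose that all $\theta_m$ equal a fixed $\theta$. Since $2\theta<1$, the first term is at least $n^{\theta-1}\nl{f^*}^{2\theta}$. It therefore dominates the last term when (A4a) holds and $\log M=n^{o(1)}$. In that case the bound matches Theorem~\ref{th:lower} for $\bar d=d$. The default $\bar d=1$ only replaces $\log(eM/d)$ by $\log(eM)$.

By H\"older's inequality, the first term is at most
\[
d^{1-2\theta/p}\,n^{\theta-1}\Big(\sum_m\nH{g_m^*}^p\Big)^{2\theta/p}\qquad\text{for every }p\ge2\theta .
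\]
The leading terms of \citet{SS13} are the cases $(p=1,\ q=0)$ and $(p=2,\ 0\le q\le1)$, each with its own tuning. One estimator now covers all these $p$ and all $q\ge0$, and the sum can be much smaller than either case. For instance, if $\nH{g_m^*}=m^{-\beta}$ for $m\le d$ and $2\beta\theta>1$, then the first term is $O(n^{\theta-1})$, while the case $p=2$ gives $d^{1-\theta}n^{\theta-1}$.

\subsection{Near-Sparse Situation}

We now allow every component to be active. The next assumption follows from (A7--A9) of \citet{STS11a}.

\begin{Assumption}[Approximate Sparsity]\label{ass:near}
There are $\beta>1$ and $b,\tau,C_4>0$ such that $a_m\le C_4m^{-\beta}$ and $\Gamma(\{1,\dots,m\})\le C_4m^b$ for all $m$, and $M\le\lceil n^\tau\rceil$.
\end{Assumption}

\begin{Corollary}\label{cor:near}
Assume {\rm(A1--A5)} and Assumption~\ref{ass:near}, and take $\bar d=1$. Put $\theta=s/(2+s)$ and $\beta_0=\max\{0,1-2\beta\theta\}$. Then, with $C$ depending only on the constants in these assumptions,
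\[
\E\nP{\check f-f^*}^2\le Cn^{-\gamma}\log n,\qquad\gamma=\frac12+\frac{(\beta-1)(1/2-\theta)}{b+\beta_0+\beta-1}.
\]
If $2\beta(1-s)<s(b-1)$, then $\gamma>\gamma_1:=\dfrac{4\beta+b-2}{(2+s)(2\beta+b)-1-s}$.
\end{Corollary}

The last condition is a hypothesis of Theorem~2 of \citet{STS11a}, and $\gamma_1$ is the largest exponent in that theorem. Their exponent falls below $\gamma_1$ as $\tau$ grows, while $\gamma$ does not depend on $\tau$.

\section{Conclusions}

We have shown the following.
\begin{enumerate}
\item[(i)] The minimax rate in the sparse model of \citet{STS11a} is \eqref{eq:psi}.
\item[(ii)] The original MKL estimator attains this rate for every $\lambda_2\in[0,\lambda_1]$. In this model the block-$\ell_1$ penalty alone provides enough smoothing.
\item[(iii)] Spectral-block MKL adapts to each component and improves the near-sparse rates.
\end{enumerate}
We do not know whether the factor $\log^3n$ in $\lambda_0$ can be removed, and we do not claim that the exponent in Corollary~\ref{cor:near} is optimal.

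\appendix

\section{Proofs of the Theorems}

We write $P$ and $P_n$ for the true and empirical means, and $|\cdot|$ for the Euclidean norm. Let $\zeta\sim N(0,I_n)$ and let $\sigma$ be a vector of independent uniform signs, both independent of the data. We use three standard facts \citep{LT91,Bou02}.

\begin{itemize}
\item[(F1)] \emph{Gaussian concentration.} For a linear map $A$ from $\R^n$ to a Hilbert space and $u>0$, we have $\Pr(\|A\zeta\|>\|A\|_{\rm HS}+\|A\|_{\rm op}\sqrt{2u})\le e^{-u}$.
\item[(F2)] \emph{Comparison.} If $v\in\R^n$ has independent centered coordinates bounded by $L$, and $\varphi$ is convex, then $\E\varphi(v)\le\E\varphi(L\sigma)\le\E\varphi(L\sqrt{\pi/2}\,\zeta)$.
\item[(F3)] \emph{Symmetrization, contraction and Talagrand's inequality.} For a bounded set $S\subset\cH$, let $\cR(S)=\E\sup_{h\in S}|\frac1n\sum_i\sigma_ih(x_i)|$. Let $\varphi_h(x,y)=\varphi(h(x),x,y)$, where $\varphi(0,x,y)=0$ and $\varphi$ is $K$-Lipschitz in its first argument on an interval containing $0$ and all the values $h(x)$. Then $Z=\sup_{h\in S}|(P-P_n)\varphi_h|$ satisfies $\E Z\le4K\cR(S)$. If $|\varphi_h|\le U$ and $P\varphi_h^2\le v$ on $S$, then $Z\le C(K\cR(S)+\sqrt{vt/n}+Ut/n)$ with probability at least $1-e^{-t}$.
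\end{itemize}

We also need three lemmas, which are proved in Appendix~\ref{app:lemmas}. The first replaces a union bound and is responsible for the factor $\log(eM/d)$. Gaussian correlation is used in a similar way in vector balancing \citep{Gia97}. For the Lasso, logarithms of this form were obtained by other arguments in \citet{BLT18} and \citet{Bel19}.

\begin{Lemma}\label{lem:gauss}
Let $K$ be the intersection of finitely many closed, convex, origin-symmetric sets $K_i\subseteq\R^n$ with $\Pr(\zeta\notin K_i)\le p_i\le1/2$. Then $\E\dist(\zeta,K)^2\le4\sum_ip_i$.
\end{Lemma}

\begin{Lemma}\label{lem:norms}
There is a universal $F_0\ge1$ such that, under {\rm(A2)} and with probability at least $1-2n^{-2}$, for all $h\in\cH$ and all $m$,
\[
\nP h^2\le2\|h\|_n^2+\lambda_0\nl h^2,\qquad\|h_m\|_n^2\le2\nP{h_m}^2+2\lambda_0\nH{h_m}^2 .
\]
\end{Lemma}

\begin{Lemma}\label{lem:proj}
Assume {\rm(A2)}, and let $\hat E_m(\nu)$ be the spectral projection of $\hat T_m$ for $[0,\nu]$. For fixed $f\in\cH_m$ and $\nu>0$,
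\begin{gather*}
\E\sum_l\min\{1,2\hat\mu_{l,m}/\nu\}\le3\,\cN_m(\nu),\\
\nu\,\E\nH{\hat E_m(\nu/2)f}^2\le2\nu\nH{E_m(\nu)f}^2+8\nH f^2/n .
\end{gather*}
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
In Steps 1--5, $C$ denotes universal constants that do not depend on $F$. For $I\subseteq I_0$, put
\[
W_I^2=\sum_{m\in I}\nu_m^2\nH{g_m^*}^2,\qquad V_I=\sum_{m\in I}\cN_m(\nu_m),\qquad A_I=\lambda_1\sum_{m\notin I}(a_m+a_m^2),
\]
\[
r_I^2=8A_I+F\Big\{\Gamma(I)\Big(W_I^2+\frac{B^2V_I}{n}\Big)+\frac{B^2(\bar d+t)}{n}\Big\}.
\]
Fix a set $I$ that minimizes $r_I$ and drop it from the notation. This set is deterministic. By the condition on $\lambda_1$,
\begin{equation}\label{eq:rsmall}
r^2\le r_\emptyset^2\le8\lambda_1R+\lambda_1B\le9\lambda_1B .
\end{equation}
It suffices to show that $\nP{\hat f-f^*}\le r$ with probability at least $1-e^{-t}$.

\medskip\noindent\emph{(Step 1) Curvature of the penalty.}
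For $h\in\cH$ and $m\in I$, define
\[
c_m=\frac{\nH{g_m^*}}{a_m},\qquad\alpha_m=\frac{\langle f_m^*,h_m\rangle_{\cH_m}}{a_m},\qquad D_m=\nH{f_m^*+h_m}-a_m-\alpha_m\ge0 .
\]
As in \citet{KY08} and \citet{STS11a}, (A3) gives $|\alpha_m|\le c_m\nP{h_m}$. By the Cauchy--Schwarz inequality and \eqref{eq:Gamma},
\begin{equation}\label{eq:lin}
\sum_{m\in I}(\lambda_1+\lambda_2a_m)|\alpha_m|\le\sum_{m\in I}\nu_m\nH{g_m^*}\nP{h_m}\le W\sqrt\Gamma\,\nP h .
\end{equation}
In their near-sparse analysis, \citet{STS11a} use the curvature of the norm with a constant common to all $m$. We need its exact dependence on $a_m$. Expanding $\nH{f_m^*+h_m}^2=(a_m+\alpha_m+D_m)^2$ gives
\begin{equation}\label{eq:id}
\nH{h_m}^2=(\alpha_m+D_m)^2+2a_mD_m .
\end{equation}
Define the continuous functional
\[
\Phi(h)=\nP h^2+\sum_{m\in I}\big(\lambda_1D_m+\lambda_2\nH{h_m}^2\big)+\lambda_1\sum_{m\notin I}\nH{h_m},
\]
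and let $S=\{h:\Phi(h)\le r^2\}$ and $Z=\sup_{h\in S}|(P-P_n)(h^2-2\epsilon h)|$.

When $f^*$ is replaced by $f^*+h$, the penalty of a component $m\in I$ changes by exactly $(\lambda_1+2\lambda_2a_m)\alpha_m+\lambda_1D_m+\lambda_2\nH{h_m}^2$. For $m\notin I$ the change is at least $\lambda_1\nH{h_m}-2\lambda_1a_m-\lambda_2a_m^2$. With \eqref{eq:lin}, this yields
\begin{equation}\label{eq:basic}
\cL_n(f^*+h)-\cL_n(f^*)\ge\Phi(h)-Z-2W\sqrt\Gamma\,r-2A\qquad(h\in S).
\end{equation}

\noindent\emph{(Step 2) Geometry of $S$.}
Let $h\in S$. For $m\in I$ we have $\nH{h_m}\le a_m+\nH{f_m^*+h_m}=2a_m+\alpha_m+D_m$. By \eqref{eq:lin}, \eqref{eq:rsmall} and $W\sqrt\Gamma\le r$,
\begin{equation}\label{eq:sup}
\|h\|_\infty\le\nl h\le2R+\big(W\sqrt\Gamma\,r+r^2\big)/\lambda_1\le20B .
\end{equation}
By \eqref{eq:id}, $\nH{h_m}\le|\alpha_m|+\sqrt{2a_mD_m}+D_m$ for $m\in I$. So we can write $h_m=h_m'+h_m''$, where both parts are nonnegative multiples of $h_m$ and
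\[
\nH{h_m'}\le|\alpha_m|+\sqrt{2a_mD_m},\qquad\nH{h_m''}\le D_m .
\]
For $m\notin I$, put $h_m''=h_m$. For $m\in I$, let $\eta_m=\min\{\nu_m,c_m^{-2}\}$. Since $\eta_m\le\min\{\lambda_1/a_m,c_m^{-2}\}+\lambda_2$, we have
\[
\eta_m\nH{h_m'}^2\le2\nP{h_m}^2+4\lambda_1D_m+\lambda_2\nH{h_m}^2 .
\]
Also $\nP{h_m'}\le\nP{h_m}$. Summing over $m$ and using \eqref{eq:Gamma}, we get
\begin{equation}\label{eq:split}
\sum_{m\in I}\nH{(T_m+\eta_m)^{1/2}h_m'}^2\le4\Gamma r^2,\qquad\nl{h''}\le r^2/\lambda_1 .
\end{equation}

\noindent\emph{(Step 3) Complexity of $S$.}
Condition on the inputs. For $z\in\R^n$, put $\xi_m(z)=n^{-1/2}\sum_iz_ik_m(x_i,\cdot)$. The map $\xi_m$ has Hilbert--Schmidt norm at most $1$. Define
\begin{gather*}
\hat V=\frac1n\sum_{i=1}^n\sum_{m\in I}\nH{(T_m+\eta_m)^{-1/2}k_m(x_i,\cdot)}^2,\\
K_0=\Big\{z:\sum_{m\in I}\nH{(T_m+\eta_m)^{-1/2}\xi_m(z)}^2\le2\hat V\Big\},\qquad
K_m=\big\{z:\nH{\xi_m(z)}\le3\sqrt\Lambda\big\}
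\end{gather*}
for $1\le m\le M$. Markov's inequality gives $\Pr(\zeta\notin K_0)\le1/2$, and (F1) gives $\Pr(\zeta\notin K_m)\le e^{-\Lambda}\le1/e$. These bounds sum to $1/2+\bar d/e\le\bar d$. Let $z$ be the point of $\bigcap_{m=0}^MK_m$ nearest to $\zeta$. By Lemma~\ref{lem:gauss}, $\E|\zeta-z|^2\le4\bar d$.

We have $n^{-1/2}\sum_iz_ih(x_i)=\sum_m\langle\xi_m(z),h_m\rangle_{\cH_m}$. We bound the contribution of $h'$ by means of $K_0$, and that of $h''$ by means of $K_1,\dots,K_M$. By \eqref{eq:split}, every $h\in S$ satisfies
\begin{equation}\label{eq:width}
\Big|\frac1{\sqrt n}\sum_i\zeta_ih(x_i)\Big|\le|\zeta-z|\,\|h\|_n+2r\sqrt{2\Gamma\hat V}+3\sqrt\Lambda\,\frac{r^2}{\lambda_1}.
\end{equation}
Now take expectations over the inputs too. By (F3) and \eqref{eq:sup}, $\E\sup_{S}\|h\|_n^2\le r^2+CB\cR(S)$. Moreover,
\[
\E\hat V=\sum_{m\in I}\cN_m(\eta_m)\le V+\sum_{m\in I}c_m^2,\qquad\frac{B^2}{n}\sum_{m\in I}c_m^2\le\lambda_1^2\sum_{m\in I}c_m^2\le W^2 .
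\]
The definition of $r$ and the condition on $\lambda_1$ therefore give
\[
\frac{B^2\bar d}{n}\le\frac{r^2}{F},\qquad\frac{\Gamma B^2\,\E\hat V}{n}\le\frac{r^2}{F},\qquad B\sqrt{\frac\Lambda n}\le\frac{\lambda_1}{F}.
\]
Multiply \eqref{eq:width} by $B/\sqrt n$, and apply (F2) and the Cauchy--Schwarz inequality. The result is
\[
B\cR(S)\le CF^{-1/2}\Big\{r\big(r^2+B\cR(S)\big)^{1/2}+r^2\Big\}\le2CF^{-1/2}\big(r^2+B\cR(S)\big).
\]
By \eqref{eq:sup}, $\cR(S)$ is finite. Hence $B\cR(S)\le CF^{-1/2}r^2$ when $F$ is large enough.

\medskip\noindent\emph{(Step 4) Concentration.}
The map $u\mapsto u^2-2\epsilon u$ is $42B$-Lipschitz on $[-20B,20B]$, and $|h^2-2\epsilon h|\le22B|h|$ on $S$. By (F3), with probability at least $1-e^{-t}$,
\[
Z\le C\big(B\cR(S)+Br\sqrt{t/n}+B^2t/n\big)\le CF^{-1/2}r^2 .
\]
Fix $F\ge64$ so large that the right-hand side is at most $r^2/4$.

\medskip\noindent\emph{(Step 5) Localization.}
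We finish with the usual convexity argument \citep[e.g.,][]{vdG08}. Suppose that $Z\le r^2/4$ and $\Phi(\hat f-f^*)>r^2$. Since $\Phi(0)=0$, some $h=u(\hat f-f^*)$ with $0<u<1$ has $\Phi(h)=r^2$. Convexity of $\cL_n$ gives $\cL_n(f^*+h)\le\cL_n(f^*)$. But each of the three terms subtracted in \eqref{eq:basic} is at most $r^2/4$, so $\cL_n(f^*+h)>\cL_n(f^*)$. This contradiction shows that $\nP{\hat f-f^*}^2\le\Phi(\hat f-f^*)\le r^2$ whenever $Z\le r^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Take $\bar d=d_*$. Since $\sqrt{\psi/d_*}\ge\sqrt{\Lambda/n}\ge n^{-1/2}\ge d_*/n$, Theorem~\ref{th:oracle} applies. Its last term is at most $B^2(\psi+t/n)$. We bound the other terms in three cases.

i) Suppose $t/n>\sqrt{\psi/d_*}$. Take $I=\emptyset$. Then $\lambda_1R\le Ct/n$.

ii) Suppose $t/n\le\sqrt{\psi/d_*}$ and $d_*<d$. By the maximality of $d_*$,
\[
n<(d_*+1)^2\log\frac{eM}{d_*+1}\le4d_*^2\Lambda .
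\]
Hence $d_*\psi>1/4$, so $\sqrt{\psi/d_*}\le2\psi$. Take $I=\emptyset$. Then $\lambda_1R\le C\psi$.

iii) Suppose $t/n\le\sqrt{\psi/d_*}$ and $d_*=d$. Take $I=I_0$. By (A4), $\nu_m\nH{g_m^*}\le C_1(1+R)\lambda_1$, so the bias terms sum to at most $Cd\lambda_1^2\le C\psi$. The definition of $\psi$ gives $d\lambda_1\ge B(n/d^2)^{-1/(2+s)}$. By \eqref{eq:N} and the concavity of $u\mapsto u^s$,
\[
\sum_{m\in I_0}\cN_m(\nu_m)\le C\sum_{m\in I_0}\Big(\frac{a_m}{\lambda_1}\Big)^s\le Cd\Big(\frac{R}{d\lambda_1}\Big)^s\le Cd\Big(\frac n{d^2}\Big)^{\frac s{2+s}}\le Cn\psi .
\]

This proves the probability bound. For every $t\le\sqrt n$ we have $\lambda_1=2FB\sqrt{\psi/d_*}$. Also $\lambda_1\nl{\hat f}\le\cL_n(0)\le B^2$, so $\nP{\hat f-f^*}^2\le4B^2n$ almost surely. Integrating the tail bound over $t\le\sqrt n$ gives
$\E\nP{\hat f-f^*}^2\le C(\psi+1/n)+4B^2ne^{-\sqrt n}\le C\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
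As in \citet{RWY12} and \citet{SS13}, we treat estimation and selection separately. The hypotheses must in addition respect the ratio condition and have bounded noise. See \citet{Tsy09} for the inequalities of Pinsker and Fano.

Let $\phi_{l,m}\in\cH_m$ be the eigenvectors of $T_m$, scaled to be orthonormal in $L_2(\Pi)$ for each $m$. They are orthogonal in $\cH_m$, with $\nH{\phi_{l,m}}^2=1/\mu_{l,m}$. Put $A_0^2=(2^{1/s}/c_2)^{1+q}$, and choose $\delta>0$ with
\[
2\delta A_0\le\min\{1,R/2,L/4\},\qquad24\delta^2/L^2\le1/4 .
\]
Every hypothesis $f$ below has $\|g_{m_i}\|_{\cH_{m_i}}\le2\delta A_0G_i\le G_i$. It therefore satisfies (A4a) and $\|f\|_\infty\le L/4$. Let $Y=\pm L/2$ with conditional probabilities $1/2\pm f(X)/L$. Then (A1) holds, and the conditional variance of $Y$ is at least $3L^2/16$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives, for the laws of the samples,
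\begin{equation}\label{eq:KL}
\mathrm{KL}(f,f')\le6n\nP{f-f'}^2/L^2 .
\end{equation}
Project $\tilde f$ in $L_2(\Pi)$ onto the span of the finitely many $\phi_{l,m}$ in use. By \eqref{eq:Gamma}, these functions are linearly independent, and $\nP{\tilde f-f}^2$ is at least $C_3^{-1}$ times the squared Euclidean distance between the coefficient vectors. It thus suffices to bound the coefficient error from below.

\medskip\noindent\emph{Estimation.} Let $l_m=\lfloor(nG_m^2)^\theta\rfloor\ge1$ for $m\le d$. With independent uniform signs $\omega_{l,m}$, put
\[
f_m=\delta A_0G_m\,\mu_{1,m}^{(1+q)/2}\phi_{1,m}+\frac\delta{\sqrt n}\sum_{l=2}^{l_m+1}\omega_{l,m}\phi_{l,m}\quad(m\le d),\qquad f_m=0\quad(m>d).
\]
In $g_m=T_m^{-q/2}f_m$, the first term has norm $\delta A_0G_m$. The second has squared norm at most $\delta^2A_0^2l_m^{1/\theta}/n\le(\delta A_0G_m)^2$. Hence $\nH{g_m}\le2\delta A_0G_m$. Since $\nH{f_m}\ge\delta A_0G_mc_2^{q/2}$, the hypotheses belong to $\mathcal P$.

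Given all the other signs, the two values of $\omega_{l,m}$ give laws with divergence at most $1/4$, by \eqref{eq:KL}. By Pinsker's inequality, any guess of this sign is wrong with probability at least $1/4$. A wrong sign costs at least $\delta^2/n$. So the Bayes risk is at least $c\sum_ml_m/n$, which gives the first term.

\medskip\noindent\emph{Selection.} Let $N=\lfloor M/d\rfloor$. If $N<4$, the second term is at most a constant times the first. Otherwise, form $d$ disjoint groups of $N$ indices, and draw $m_i$ independently and uniformly from the $i$-th group. Put $f_{m_i}=\delta\sqrt{\log(N)/n}\,\phi_{1,m_i}$, and set the other components to zero. Then $\|g_{m_i}\|_{\cH_{m_i}}\le\delta A_0G_i$, and the ratio of the norms of $g_{m_i}$ and $f_{m_i}$ is at most $c_2^{-q/2}$. So these hypotheses also belong to $\mathcal P$.

Given the other indices, any two values of $m_i$ give laws with divergence at most $\frac14\log N$. By Fano's inequality, any guess of $m_i$ is wrong with probability at least $1-\frac14-\frac{\log2}{\log N}\ge\frac14$. Apply this to the hypothesis nearest to the estimated coefficients of the $i$-th group. An error costs at least $\delta^2\log(N)/(2n)$. So the Bayes risk is at least $cd\log(N)/n$, which gives the second term.
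\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:adapt}]
Fix $I$ with $\Gamma=\Gamma(I)<\infty$, and fix arbitrary numbers $\nu_m>0$ for $m\in I$. Put $h=\check f-f^*$ and $U^2=\|h\|_n^2+\lambda_0\nl h^2$.

\medskip\noindent\emph{(Step 1) The noise.}
Condition on the inputs. Let $\mathbf P_{m,j}$ be the orthogonal projection of $\R^n$ onto the vectors $(f(x_i))_i$ with $f$ in the range of $Q_{m,j}$. Its rank is at most $n_j$, and only finitely many of these projections are non-zero. Let $K$ be the intersection of the sets $\{z:|\mathbf P_{m,j}z|\le3\sqrt{n_j}\}$. By (F1), $\zeta$ lies outside such a set with probability at most $e^{-2n_j}$, and $M\sum_je^{-2n_j}\le Me^{-\Lambda}\le\bar d$.

Let $z$ be the point of $L\sqrt{\pi/2}\,K$ nearest to the noise vector $(\epsilon_i)_i$, and let $\sqrt n\,\delta$ be the distance between them. The squared distance to a convex set is a convex function. So (F2) and Lemma~\ref{lem:gauss} give $\E\delta^2\le2\pi L^2\bar d/n$. On the sample, $h_m$ agrees with $\sum_jQ_{m,j}h_m$. Since $6\sqrt{\pi/2}\le8$, it follows that
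\[
\frac2n\sum_i\epsilon_ih(x_i)\le2\delta\|h\|_n+\sum_{m,j}w_j\|Q_{m,j}h_m\|_n .
\]
Now compare the values of \eqref{eq:block} at $\check f$ and $f^*$. In each block use $\|u\|_n+\|v\|_n-\|u+v\|_n\le2\min\{\|u\|_n,\|v\|_n\}$. Together with $\nl h^2\le2\nl{\check f}^2+2\nl{f^*}^2$, this gives
\begin{equation}\label{eq:basic2}
\tfrac12U^2\le2\delta U+2\sum_{m,j}w_j\min\big\{\|Q_{m,j}h_m\|_n,\ \|Q_{m,j}f_m^*\|_n\big\}+2\lambda_0\nl{f^*}^2 .
\end{equation}

\noindent\emph{(Step 2) High blocks.}
For $j\ge2$ we have
\[
\|Q_{m,j}f_m^*\|_n^2\le\hat\mu_{n_{j-1},m}\nH{Q_{m,j}f_m^*}^2,\qquad n_j\,\hat\mu_{n_{j-1},m}\le4\sum_{n_{j-2}<l\le n_{j-1}}\hat\mu_{l,m}.
\]
By the Cauchy--Schwarz inequality, for every $J\ge0$,
\begin{equation}\label{eq:tail}
\sum_{j\ge J+2}w_j\|Q_{m,j}f_m^*\|_n\le\frac{16L}{\sqrt n}\Big(\sum_{l>n_J}\hat\mu_{l,m}\Big)^{1/2}\Big\|\sum_{j\ge J+2}Q_{m,j}f_m^*\Big\|_{\cH_m}.
\end{equation}
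For $m\notin I$, take $J=0$ and use $\tr\hat T_m\le1$. The blocks $j=0,1$ add at most $(w_0+w_1)a_m$. Hence $\sum_jw_j\|Q_{m,j}f_m^*\|_n\le CL\sqrt{\Lambda/n}\,a_m$.

For $m\in I$, put $\hat N_m=\sum_l\min\{1,2\hat\mu_{l,m}/\nu_m\}$, and let $J_m$ be the least $j\ge0$ with $n_j\ge\hat N_m$. If $l>\hat N_m$, then $\hat\mu_{l,m}<\nu_m/2$. Therefore $\sum_{l>n_{J_m}}\hat\mu_{l,m}\le\nu_m\hat N_m/2$, and the blocks $j\ge J_m+2$ lie in the range of $\hat E_m(\nu_m/2)$. By \eqref{eq:tail},
\[
\sum_{j\ge J_m+2}w_j\|Q_{m,j}f_m^*\|_n\le C\Big(\frac{L^2\hat N_m}{n}+\nu_m\nH{\hat E_m(\nu_m/2)f_m^*}^2\Big).
\]

\noindent\emph{(Step 3) Low blocks.}
Let $\mathcal E$ be the event of Lemma~\ref{lem:norms}. On $\mathcal E$, inequality \eqref{eq:Gamma} gives
\[
\sum_{m\in I}\|h_m\|_n^2\le2\Gamma\nP h^2+2\lambda_0\nl h^2\le4\Gamma U^2 .
\]
For each $m$, the functions $Q_{m,j}h_m$ are orthogonal in the empirical inner product. Also $\sum_{j\le J_m+1}n_j\le4n_{J_m}\le8(\Lambda+\hat N_m)$. Hence, on $\mathcal E$,
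\[
\sum_{m\in I}\sum_{j\le J_m+1}w_j\|Q_{m,j}h_m\|_n\le CU\Big(\frac{\Gamma L^2}{n}\sum_{m\in I}(\Lambda+\hat N_m)\Big)^{1/2}.
\]

\noindent\emph{(Step 4) Conclusion.}
Insert Steps 2 and 3 into \eqref{eq:basic2} and solve the quadratic inequality for $U$. On $\mathcal E$ we obtain
\begin{align*}
\nP h^2\le2U^2\le C\bigg\{&\sum_{m\in I}\Big(\nu_m\nH{\hat E_m(\nu_m/2)f_m^*}^2+\Gamma L^2\frac{\hat N_m+\Lambda}{n}\Big)\\
&+L\sqrt{\frac\Lambda n}\sum_{m\notin I}a_m+\delta^2+\lambda_0\nl{f^*}^2\bigg\}.
\end{align*}
Take expectations and apply Lemma~\ref{lem:proj}. Its remainder terms sum to at most $8\nl{f^*}^2/n\le8\lambda_0\nl{f^*}^2$.

Comparing \eqref{eq:block} at $\check f$ and at $0$ gives $\lambda_0\nl{\check f}^2\le(L+\nl{f^*})^2$. Thus $\nP h^2\le4n(L+\nl{f^*})^2$ almost surely, and the complement of $\mathcal E$ contributes at most $16(L^2+\nl{f^*}^2)/n$. This is absorbed by the last two terms of the claimed bound. Taking the infimum over the $\nu_m$ completes the proof.
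\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
We have $\nu\nH{E_m(\nu)f_m^*}^2\le\nu^{1+q_m}\nH{g_m^*}^2$. At $\nu=(n\nH{g_m^*}^2)^{-1/(1+q_m+s_m)}$, this bound and $\nu^{-s_m}/n$ both equal $(n\nH{g_m^*}^2)^{\theta_m}/n$. Apply Theorem~\ref{th:adapt} with $I=I_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:near}]
Apply Theorem~\ref{th:adapt} with $I=\{1,\dots,d\}$, and bound each infimum as in the previous proof, letting $\nu\to\infty$ if $f_m^*=0$. We have $\nH{g_m^*}\le Cm^{-\beta}$, $\Lambda\le C\log n$ and $\sum_{m\le d}m^{-2\beta\theta}\le Cd^{\beta_0}\log n$. So the risk is at most
\[
C\log n\,\Big\{d^{b+\beta_0}n^{\theta-1}+\frac{d^{b+1}}{n}+\mathbf 1_{\{d<M\}}\frac{d^{1-\beta}}{\sqrt n}+\frac{\log^3n}{n}\Big\}.
\]
Take $d=\min\{M,\lceil n^{u_0}\rceil\}$ with $u_0=(1/2-\theta)/(b+\beta_0+\beta-1)$. The first and third terms in the braces are $O(n^{-\gamma})$. Since $1-\beta_0\le2\beta\theta$, we have $2\beta u_0\le1$ and $d^{1-\beta_0}\le Cn^\theta$. So the second term is at most a constant times the first. The fourth is negligible because $\gamma<1$.

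For the comparison with $\gamma_1$, note that
\[
\gamma=\max_{u\ge0}\ \min\big\{1-\theta-(b+\beta_0)u,\ \tfrac12+(\beta-1)u\big\}.
\]
Take $u=1/\Delta$, where $\Delta=(2+s)(2\beta+b)-1-s$. Since $\beta_0<1-\theta$, the first entry exceeds $1-\theta-(b+1-\theta)/\Delta=\gamma_1$. The second entry equals $\gamma_1+\{1+s(b-1)-2\beta(1-s)\}/(2\Delta)$, which also exceeds $\gamma_1$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:gauss}, \ref{lem:norms} and~\ref{lem:proj}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
The Gaussian correlation inequality \citep{Roy14} states that $\Pr(\zeta\in A\cap A')\ge\Pr(\zeta\in A)\Pr(\zeta\in A')$ for closed, convex, origin-symmetric sets $A,A'$. Hence $\Pr(\zeta\in K)\ge\prod_i(1-p_i)\ge\exp(-2\sum_ip_i)$.

The transportation inequality of \citet{Tal96} states that, for any law $Q$ on $\R^n$, there is a coupling of $z\sim Q$ with $\zeta$ such that $\E|\zeta-z|^2\le2\,\mathrm{KL}(Q,N(0,I_n))$. Let $Q$ be the Gaussian law conditioned on $K$. Then $|\zeta-z|\ge\dist(\zeta,K)$, and the divergence equals $-\log\Pr(\zeta\in K)\le2\sum_ip_i$.
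\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norms}]
Theorem~1 of \citet{SST10}, applied to the loss $u^2$, gives the following for any class of functions bounded by $1$. With probability at least $1-\delta$, every $h$ in the class satisfies
\[
Ph^2\le2P_nh^2+C\big(\cR_n^2\log^3n+\log(1/\delta)/n\big),
\]
where $\cR_n=\sup_{x_1,\dots,x_n}\E_\sigma\sup_h|\frac1n\sum_i\sigma_ih(x_i)|$ and $C$ is universal. For the class $\{\nl h\le1\}$, the inner supremum is $n^{-1/2}\max_m\nH{\xi_m(\sigma)}$, with $\xi_m$ as in the proof of Theorem~\ref{th:oracle}. By (F2), (F1) and a union bound, $\cR_n\le C\sqrt{\log(eM)/n}$. Taking $\delta=n^{-2}$ and using homogeneity gives the first inequality.

Lemma~1 of \citet{Oli10}, which as noted there holds in separable Hilbert spaces, gives the following. If $v_1,\dots,v_n$ are i.i.d.\ with $\|v_i\|^2\le H$ and $\|\E\,v_1\otimes v_1\|_{\rm op}\le1$, then
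\[
\Pr\Big(\Big\|\frac1n\sum_iv_i\otimes v_i-\E\,v_1\otimes v_1\Big\|_{\rm op}\ge1\Big)\le4n^2e^{-n/(24H)} .
\]
Take $v_i=(T_m+\lambda_0)^{-1/2}k_m(x_i,\cdot)$ and $H=1/\lambda_0$. Then $\hat T_m\preceq2(T_m+\lambda_0)$ for all $m$, except with probability at most $4Mn^2e^{-n\lambda_0/24}$. This is at most $n^{-2}$ when $F_0$ is large enough, which proves the second inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
We drop the index $m$, and $\|\cdot\|$ denotes the RKHS norm. Let $r$ be the number of eigenvalues of $T$ larger than $\nu/2$. The range of $E(\nu/2)$ has codimension $r$, so Ky Fan's principle gives $\sum_{l>r}\hat\mu_l\le\tr(\hat TE(\nu/2))$. The expectation of this trace is $\sum_{l>r}\mu_l$. Therefore
\[
\E\sum_l\min\{1,2\hat\mu_l/\nu\}\le r+\frac2\nu\sum_{l>r}\mu_l=\sum_l\min\{1,2\mu_l/\nu\}\le3\,\cN(\nu).
\]

For the second claim we use the series argument behind the $\sin\Theta$ theorem of \citet{DK70}. Write $\hat E=\hat E(\nu/2)$ and $v_0=f-E(\nu)f$. The vector $v_0$ lies in the span of the eigenvectors of $T$ with eigenvalue above $\nu$. On that span we can define $v_i=T^{-i}v_0$. Since $v_i=\hat Tv_{i+1}+(T-\hat T)v_{i+1}$, we have
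\[
\|\hat Ev_i\|\le\frac\nu2\|\hat Ev_{i+1}\|+\|(T-\hat T)v_{i+1}\| .
\]
As $(\nu/2)^i\|v_i\|\le2^{-i}\|f\|\to0$, iteration gives
\[
\|\hat Ev_0\|\le\sum_{i\ge0}(\nu/2)^i\,\|(T-\hat T)v_{i+1}\| .
\]
For fixed $v$, the vector $\hat Tv$ is an average of $n$ independent copies of $v(X)k(X,\cdot)$, whose mean is $Tv$. Hence $\E\|(T-\hat T)v\|^2\le\|T^{1/2}v\|^2/n$. Also $\|T^{1/2}v_{i+1}\|\le\nu^{-i-1/2}\|f\|$. Minkowski's inequality now gives $(\E\|\hat Ev_0\|^2)^{1/2}\le2\|f\|/\sqrt{n\nu}$. The claim follows from $\|\hat Ef\|^2\le2\|E(\nu)f\|^2+2\|\hat Ev_0\|^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bach et~al.(2004)]{Bach04}
F.~Bach, G.~Lanckriet, and M.~Jordan. Multiple kernel learning, conic duality, and the SMO algorithm. In \emph{ICML}, 2004.

\bibitem[Bellec(2019)]{Bel19}
P.~C. Bellec. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. \emph{Bernoulli}, 25, 2019.

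\bibitem[Bellec et~al.(2018)]{BLT18}
P.~C. Bellec, G.~Lecu\'e, and A.~B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. \emph{Annals of Statistics}, 46, 2018.

\bibitem[Blanchard and M\"ucke(2018)]{BM18}
G.~Blanchard and N.~M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Foundations of Computational Mathematics}, 18, 2018.

\bibitem[Bousquet(2002)]{Bou02}
O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Acad. Sci. Paris Ser. I}, 334:495--500, 2002.

\bibitem[Davis and Kahan(1970)]{DK70}
C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis}, 7:1--46, 1970.

\bibitem[Dicker et~al.(2017)]{DFH17}
L.~H. Dicker, D.~P. Foster, and D.~Hsu. Kernel ridge vs.\ principal component regression. \emph{Electronic Journal of Statistics}, 11, 2017. arXiv:1605.08839.

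\bibitem[Giannopoulos(1997)]{Gia97}
A.~Giannopoulos. On some vector balancing problems. \emph{Studia Mathematica}, 122, 1997.

\bibitem[Koltchinskii and Yuan(2008)]{KY08}
V.~Koltchinskii and M.~Yuan. Sparse recovery in large ensembles of kernel machines. In \emph{COLT}, pages 229--238, 2008.

\bibitem[Koltchinskii and Yuan(2010)]{KY10}
V.~Koltchinskii and M.~Yuan. Sparsity in multiple kernel learning. \emph{Annals of Statistics}, 38:3660--3695, 2010.

\bibitem[Lanckriet et~al.(2004)]{Lan04}
G.~Lanckriet, N.~Cristianini, P.~Bartlett, L.~El Ghaoui, and M.~Jordan. Learning the kernel matrix with semidefinite programming. \emph{Journal of Machine Learning Research}, 5:27--72, 2004.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Meier et~al.(2009)]{MGB09}
L.~Meier, S.~van de Geer, and P.~B\"uhlmann. High-dimensional additive modeling. \emph{Annals of Statistics}, 37:3779--3821, 2009.

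\bibitem[Oliveira(2010)]{Oli10}
R.~I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. \emph{Electronic Communications in Probability}, 15, 2010. Cited as in arXiv:1004.3821.

\bibitem[Raskutti et~al.(2012)]{RWY12}
G.~Raskutti, M.~J. Wainwright, and B.~Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \emph{Journal of Machine Learning Research}, 13:389--427, 2012.

\bibitem[Royen(2014)]{Roy14}
T.~Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East Journal of Theoretical Statistics}, 48:139--145, 2014.

\bibitem[Srebro et~al.(2010)]{SST10}
N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In \emph{NIPS}, 2010. Cited as in the full version, Optimistic rates for learning with a smooth loss, arXiv:1009.3896.

\bibitem[Suzuki(2012)]{Suz12}
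T.~Suzuki. PAC-Bayesian bound for Gaussian process regression and multiple kernel additive model. In \emph{COLT}, PMLR 23:8.1--8.20, 2012.

\bibitem[Suzuki and Sugiyama(2013)]{SS13}
T.~Suzuki and M.~Sugiyama. Fast learning rate of multiple kernel learning: trade-off between sparsity and smoothness. \emph{Annals of Statistics}, 41:1381--1405, 2013.

\bibitem[Suzuki et~al.(2011a)]{STS11a}
T.~Suzuki, R.~Tomioka, and M.~Sugiyama. Sharp convergence rate and support consistency of multiple kernel learning with sparse and dense regularization. arXiv:1103.5201, 2011.

\bibitem[Suzuki et~al.(2011b)]{STS11b}
T.~Suzuki, R.~Tomioka, and M.~Sugiyama. Fast convergence rate of multiple kernel learning with elastic-net regularization. arXiv:1103.0431, 2011.

\bibitem[Talagrand(1996)]{Tal96}
M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6:587--600, 1996.

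\bibitem[Tan and Zhang(2019)]{TZ19}
Z.~Tan and C.-H. Zhang. Doubly penalized estimation in additive regression with high-dimensional data. \emph{Annals of Statistics}, 47, 2019.

\bibitem[Tsybakov(2009)]{Tsy09}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[van de Geer(2008)]{vdG08}
S.~van de Geer. High-dimensional generalized linear models and the Lasso. \emph{Annals of Statistics}, 36:614--645, 2008.

\bibitem[Yao and Zhang(2020)]{YZ20}
Y.~Yao and C.-H. Zhang. Adaptive estimation in high-dimensional additive models with multi-resolution group Lasso. arXiv:2011.06765, 2020.

\end{thebibliography}
\end{document}
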